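\documentclass[11pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{The exact asymptotic rate of operator preconditioned conjugate gradients for positive sources and $H^1$ coefficient ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the conjugate gradient method for the Dirichlet problem $-\nabla\cdot(k\nabla u)=f$ on a bounded domain, preconditioned by $-\nabla\cdot(g\nabla u)$, where $k$ and $g$ are bounded and uniformly positive scalar functions. Let $\kappa>1$ be the quotient of the essential supremum and infimum of $k/g$. We prove that if $k/g\in H^1$, then for \emph{every} positive source $f\in L^2$ the iteration started from zero has, in exact arithmetic, precisely the asymptotic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the condition number bound. The distribution of the values of $k/g$ does not affect this rate. For $C^2$ coefficients, the contraction factors of the individual steps converge to the same number.

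The rate survives discretization. For Lagrange finite elements on shape regular meshes of a convex polygon or polyhedron, and for Lipschitz coefficients of class $C^2$, it is the mean rate of the first $m$ steps whenever $m\to\infty$ and $mh\to0$. The Ritz values then follow the arcsine law. The range $m=o(1/h)$ cannot be replaced by $m=O(1/h)$.

Examples show that the conclusion can fail for merely continuous coefficients, for tensor coefficients, and for sources that change sign.
\end{abstract}

\noindent\textbf{Keywords}: Second order PDEs, operator preconditioning, conjugate gradients, spectral measure, lower error bounds.

\section{Introduction.}
\label{sec:intro}

We work in the setting of Gergelits, Nielsen and Strako\v{s}~\cite{GNS22}. Let $\Omega\subset\R^d$ be bounded, open and connected, and let $k$ and $g$ be bounded, measurable and uniformly positive scalar functions on $\Omega$. Define $\A,\B:H_0^1(\Omega)\to H^{-1}(\Omega)$ by
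\begin{equation}\label{eq:AB}
\langle\A u,v\rangle=\int_\Omega k\,\nabla u\cdot\nabla v,\qquad
\langle\B u,v\rangle=\int_\Omega g\,\nabla u\cdot\nabla v,
\end{equation}
and denote the induced norms by $\|\cdot\|_\A$ and $\|\cdot\|_\B$. Put
\[
r=\frac kg,\qquad a=\operatorname*{ess\,inf}_\Omega r,\qquad b=\operatorname*{ess\,sup}_\Omega r,
\]
and assume $a<b$ throughout. The spectrum of $\Z=\B^{-1}\A$ lies in $[a,b]$. Let $u_m$ be the iterates of the conjugate gradient method for $\A u=f$ with the preconditioner $\B$ (PCG), computed in exact arithmetic from $u_0=0$. The errors $e_m=\|u-u_m\|_\A$ obey the classical bound~\cite{Dan67}
\begin{equation}\label{eq:cheb}
e_m\le2\rho^me_0,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac ba .
\end{equation}

PCG adapts to the operator and to the right-hand side, so it can be much faster than \eqref{eq:cheb} suggests. A striking example with a piecewise constant $k$ is analysed in~\cite{GMNS19}; see also~\cite[Section~2.4]{CLS24}. The wish to predict the actual convergence has motivated a detailed study of the spectrum of $\Z$. Building on~\cite{NTH09,GMNS19,GNS20}, the paper~\cite{GNS22} shows, for continuous coefficients on planar Lipschitz domains, that this spectrum is all of $[a,b]$. It also shows that the eigenvalues of the discretized operator can be paired with the nodal values of $r$, and that they fill $[a,b]$ under mesh refinement. Tensor coefficients are treated in~\cite{GNS20,NS24,BNS26}.

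These results do not determine how fast PCG solves a given problem. That is decided by the spectral measure of the right-hand side, which may ignore most of the spectrum. The known sharpness results choose a worst right-hand side~\cite{Gre79}, and the potential theoretic estimates in~\cite{BK01,BK02} take the asymptotic spectral data as an input. Superlinear convergence is known for compact perturbations of the identity~\cite{Win80,Kar05}, but Example~\ref{ex:cont} below shows that it also occurs under the assumptions of~\cite{GNS22}, with $f=1$. We are not aware of an earlier result that identifies the rate for \eqref{eq:AB} from conditions that can be read off from $k$, $g$ and $f$.

The first part of the paper, sections~\ref{sec:measure} and~\ref{sec:operator}, gives such a result. We prove that
\begin{equation}\label{eq:main}
r\in H^1(\Omega),\quad f\in L^2(\Omega),\quad f>0\ \text{a.e.}
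\qquad\Longrightarrow\qquad
\lim_{m\to\infty}e_m^{1/m}=\rho .
\end{equation}
No regularity of $\partial\Omega$ or of $g$ is needed, and $r$ may have plateaus. Within this class, the preconditioner with the smaller condition number is therefore always the faster one eventually. If also $g\in C^1(\Omega)$ and $r\in C^2(\Omega)$, then $e_{m+1}/e_m\to\rho$.

The reason is a maximum principle inside the spectrum. Suppose that the spectral measure of $f$ is negligible near $\lambda\in(a,b)$. Then the indefinite equation $-\nabla\cdot(g(r-\lambda)\nabla v)=f$ has an approximate solution with neither a flux nor a jump across the level set $\{r=\lambda\}$. Without a flux, the two sides decouple, and $f>0$ forces $v>0$ on one side and $v<0$ on the other. This is incompatible with the absence of a jump. Equations of this type also describe plasma resonances, see~\cite{KP25} for a limiting absorption principle, and the link between flux and jump is familiar from that theory.

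The second part, section~\ref{sec:galerkin}, transfers \eqref{eq:main} to Galerkin discretizations when $r$ is Lipschitz. For smooth coefficients and finite elements on convex polygons or polyhedra, the transfer covers $o(1/h)$ iterations. By comparison, $O(\log(1/h))$ iterations reduce the error by any fixed power of $h$. Section~\ref{sec:examples} examines the assumptions. All the rates are asymptotic in $m$, and we do not estimate the length of the initial phase.

\section{PCG and the spectral measure of the source.}
\label{sec:measure}

The operator $\Z$ is self-adjoint in the inner product $(\cdot,\cdot)_\B=\langle\B\,\cdot,\cdot\rangle$. Let $y=\B^{-1}f$, and let $\mu$ be the spectral measure of $y$, i.e., the measure on $[a,b]$ with $(p(\Z)y,y)_\B=\int p\,d\mu$ for all polynomials $p$. Since $u=\Z^{-1}y$, the optimality of PCG reads
\begin{equation}\label{eq:opt}
e_m^2=\min_{\deg p\le m,\ p(0)=1}\ \int p(s)^2\,\frac{d\mu(s)}{s}.
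\end{equation}
As long as $e_m>0$, the minimizer has $m$ zeros in $[a,b]$, called the Ritz values. We write $\mu'$ for the density of the absolutely continuous part of $\mu$, and $|E|$ for the Lebesgue measure of a set $E$.

We will study $\mu$ through the resolvent. For $z=\lambda+i\eps$ with $\eps>0$, the complex valued function $w=(\Z-z)^{-1}y$ solves
\begin{equation}\label{eq:w}
\int_\Omega g\,(r-z)\nabla w\cdot\nabla\varphi=\int_\Omega f\varphi\qquad\text{for all }\varphi\in H_0^1(\Omega).
\end{equation}
Its energy gives the Poisson integral of $\mu$,
\begin{equation}\label{eq:P}
P(\lambda,\eps):=\int\frac{\eps\,d\mu(s)}{(s-\lambda)^2+\eps^2}=\eps\|w\|_\B^2 .
\end{equation}
By Fatou's theorem, $P(\lambda,\eps)\to\pi\mu'(\lambda)$ as $\eps\to0$ for almost every $\lambda$.

The next lemma turns lower bounds for \eqref{eq:P} into lower bounds for \eqref{eq:opt}. It is a variant, for varying measures, of the regularity criteria for orthogonal polynomials in~\cite[Chapter~4]{ST92}. Its proof is given in the Appendix. For an interval $J=[\alpha,\beta]\subset(0,\infty)$ we write $\rho(J)=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$, so that $\rho=\rho([a,b])$.

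\begin{lemma}[From Poisson integrals to polynomials]
\label{lem:poly}
Let $\mu_n$ be positive measures on $[a,b]$ with bounded total masses and with Poisson integrals $P_n$, and let $J\subset[a,b]$ be a closed interval of positive length. Let $m_n\to\infty$ and $\eps_n,\gamma_n>0$ satisfy
\begin{equation}\label{eq:cond}
\big|\{\lambda\in J:\ P_n(\lambda,\eps_n)<\gamma_n\}\big|\to0,\qquad
\frac{m_n\eps_n}{\gamma_n}\to0,\qquad(\gamma_n\eps_n)^{1/m_n}\to1 .
\end{equation}
Then any real polynomials $p_n$ with $\deg p_n\le m_n$ and $p_n(0)=1$ satisfy, as $n\to\infty$,
\begin{equation}\label{eq:poly}
\rho(J)^{m_n}\le\max_J|p_n|\le\exp(o(m_n))\Big(\int p_n^2\,d\mu_n\Big)^{1/2}.
\end{equation}
\end{lemma}

\section{The infinite dimensional problem.}
\label{sec:operator}

For a nonzero $f\in L^2(\Omega)$ with $f\ge0$, let $J_f$ be the closed interval between the essential infimum and the essential supremum of $r$ over the set $\{f>0\}$. We call such an $f$ \emph{admissible} if $J_f=[a,b]$. Every $f\in L^2(\Omega)$ that is positive almost everywhere is admissible. Two theorems and a corollary are stated first, and the proofs follow.

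\begin{theorem}[The exact rate]
\label{th:root}
Assume that $r\in H^1(\Omega)$, and let $0\le f\in L^2(\Omega)$ be nonzero with $|J_f|>0$. For almost every $\lambda\in J_f$ there is a constant $C$ such that
\begin{equation}\label{eq:Plower}
P(\lambda,\eps)\ge\exp\big(-C\sqrt{\log(1/\eps)}\,\big)\qquad\text{for all sufficiently small }\eps>0.
\end{equation}
Moreover, $\liminf_{m\to\infty}e_m^{1/m}\ge\rho(J_f)$. In particular, if $f$ is admissible, then
\[
\lim_{m\to\infty}e_m^{1/m}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
\end{theorem}

\begin{theorem}[The contraction in a single step]
\label{th:ratio}
In addition to the assumptions of Theorem~\ref{th:root}, let $g\in C^1(\Omega)$ and $r\in C^2(\Omega)$. Then $\mu'>0$ almost everywhere in $J_f$. If $f$ is admissible, then
\begin{equation}\label{eq:ratio}
\lim_{m\to\infty}\frac{e_{m+1}}{e_m}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
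\end{theorem}

\begin{corollary}[Arbitrary sources and initial approximations]
\label{cor:any}
Let $g\in C^1(\Omega)$ and $r\in C^2(\Omega)\cap H^1(\Omega)$. Fix any $F\in H^{-1}(\Omega)$ and any $u_0\in H_0^1(\Omega)$. For all but countably many real constants $s$, PCG for $\A u=F+s$ started from $u_0$ satisfies \eqref{eq:ratio}.
\end{corollary}

\subsection*{The equation on the two sides of a level set.}

Fix $\lambda$ in the interior of $J_f$ and put $t=r-\lambda$. The image of $(1+|\nabla r|^2)\,dx$ under $r$ is a finite measure on $\R$, so it has a finite derivative almost everywhere. After discarding a null set of $\lambda$, we therefore have
\begin{equation}\label{eq:layer}
\int_{\{|t|\le s\}}(1+|\nabla r|^2)\le Cs\qquad\text{for all }s>0 .
\end{equation}
In this section, $C$ may depend on $\lambda$ and on the data, but not on $\eps\in(0,1/2)$. By \eqref{eq:layer}, the set $\{t=0\}$ is null, and summation over dyadic ranges of $|t|$ gives
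\begin{equation}\label{eq:log}
\int_\Omega\frac{dx}{|t|+\eps}\le C\log(1/\eps).
\end{equation}

Split the solution of \eqref{eq:w} into real and imaginary parts, $w=v+i\tilde v$, and put $\delta=P(\lambda,\eps)^{1/2}>0$. Then
\begin{gather}
\int_\Omega g\,(t\nabla v+\eps\nabla\tilde v)\cdot\nabla\varphi=\int_\Omega f\varphi\qquad\text{for all }\varphi\in H_0^1(\Omega),\label{eq:real}\\
\eps\big(\|v\|_\B^2+\|\tilde v\|_\B^2\big)=\delta^2 .\label{eq:delta}
\end{gather}
We use the notation $s_\pm=\max(\pm s,0)$ and $\chi_\pm=\min(t_\pm/\eps,1)$. The following lemma shows that $\delta$ controls the coupling between $\{t>0\}$ and $\{t<0\}$.

\begin{lemma}[Decoupling]
\label{lem:dec}
For both signs and for all real $\varphi\in H_0^1(\Omega)\cap L^\infty(\Omega)$,
\begin{equation}\label{eq:dec}
\Big|\pm\int_\Omega g\,t_\pm\nabla v\cdot\nabla\varphi-\int_\Omega f\chi_\pm\varphi\Big|
\le C\delta\big(\sqrt\eps\,\|\varphi\|_\B+\|\varphi\|_{L^\infty}\big).
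\end{equation}
\end{lemma}

\begin{proof}
Since $\chi_\pm\in H^1\cap L^\infty$, the product $\chi_\pm\varphi$ belongs to $H_0^1(\Omega)$ and can be inserted in \eqref{eq:real}. We have $|t\chi_\pm\mp t_\pm|\le\eps$, and $\nabla\chi_\pm=0$ where $|t|>\eps$. The left-hand side of \eqref{eq:dec} is therefore at most
\[
\eps\int_\Omega g\,(|\nabla v|+|\nabla\tilde v|)\big(|\nabla\varphi|+\|\varphi\|_{L^\infty}|\nabla\chi_\pm|\big).
\]
By \eqref{eq:layer}, $\|\nabla\chi_\pm\|_{L^2}^2\le C/\eps$. The Cauchy--Schwarz inequality and \eqref{eq:delta} give the claim.
\end{proof}

The two inequalities \eqref{eq:dec} are interchanged by the substitution $(t,v)\mapsto(-t,-v)$. We refer to this below as symmetry.

\subsection*{Proof of Theorem \ref{th:root}.}

We adapt Moser's logarithmic estimate for positive supersolutions~\cite{Mos61} to the sign changing function $v$. Put
\[
L_\pm=\log(1+v_\pm/\delta),\qquad L=L_+-L_-,\qquad\text{so that}\qquad\nabla L=\frac{\nabla v}{\delta+|v|}.
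\]
Since $\lambda$ is interior to $J_f$ and $\Omega$ is connected, there are a connected Lipschitz domain $D\Subset\Omega$ and a number $c_0>0$ such that both sets
\[
D_\pm=\{x\in D:\ \pm t(x)>c_0,\ f(x)>c_0\}
\]
have positive measure. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $D$, and let $\eps<c_0$. We use the test functions
\[
\varphi_1=\frac1\delta-\frac1{\delta+v_-},\qquad\varphi_2=\frac{\zeta^2}{\delta+|v|}.
\]
They belong to $H_0^1(\Omega)$ and satisfy $0\le\varphi_j\le1/\delta$. By \eqref{eq:delta}, also $\sqrt\eps\,\|\varphi_j\|_\B\le C/\delta$. For both of them, the right-hand side of \eqref{eq:dec} is thus bounded by a constant.

\begin{enumerate}
\item We have $\nabla v\cdot\nabla\varphi_1=-|\nabla L_-|^2$. With the upper sign, \eqref{eq:dec} gives
\begin{equation}\label{eq:test1}
\int_\Omega g\,t_+|\nabla L_-|^2+\int_\Omega f\chi_+\varphi_1\le C .
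\end{equation}
Both terms are nonnegative because $f\ge0$.

\item Since $|\nabla L|^2=|\nabla L_+|^2+|\nabla L_-|^2$, we have
\[
\nabla v\cdot\nabla\varphi_2=-\zeta^2|\nabla L|^2+2\zeta^2|\nabla L_-|^2+2\zeta\nabla\zeta\cdot\nabla L .
\]
Insert this in \eqref{eq:dec} with the upper sign. The second term is controlled by \eqref{eq:test1}, and the third is at most $\frac12\zeta^2|\nabla L|^2+2|\nabla\zeta|^2$. Hence
\begin{equation}\label{eq:test2}
\frac12\int_\Omega g\,t_+\zeta^2|\nabla L|^2+\int_\Omega f\chi_+\varphi_2\le C .
\end{equation}

\item On $D$ we have $\varphi_1+\varphi_2=1/(\delta+v_+)$, and on $D_+$ we have $f\chi_+>c_0$. Furthermore, $\eps\|L\|_\B^2\le1$ by \eqref{eq:delta}. Thus \eqref{eq:test1}, \eqref{eq:test2} and symmetry yield
\begin{equation}\label{eq:two}
\int_D(|t|+\eps)|\nabla L|^2\le C,\qquad\int_{D_\pm}\frac{dx}{\delta+v_\pm}\le C .
\end{equation}

\item By the second bound in \eqref{eq:two}, there is a $c_1>0$, independent of $\eps$, such that $\delta+v_\pm\ge c_1$ on at least half of $D_\pm$. If $\delta\ge c_1$, there is nothing to prove. Otherwise $\pm L\ge\log(c_1/\delta)>0$ on these two subsets. Let $\bar L$ be the mean of $L$ over $D$. The Poincar\'e inequality in $L^1(D)$, the Cauchy--Schwarz inequality, \eqref{eq:two} and \eqref{eq:log} give
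\[
\log\frac{c_1}\delta\le C\int_D|L-\bar L|\le C\int_D|\nabla L|\le C\sqrt{\log(1/\eps)} .
\]
This proves \eqref{eq:Plower}.

\item Apply Lemma~\ref{lem:poly} with $\mu_n=\mu$, $J=J_f$, $m_n=n$, $\eps_n=n^{-3}$ and $\gamma_n=n^{-1}$. By \eqref{eq:Plower}, almost every $\lambda\in J_f$ satisfies $P(\lambda,\eps_n)\ge\gamma_n$ for all large $n$, so \eqref{eq:cond} holds. The minimizer $p_n$ in \eqref{eq:opt} satisfies $\int p_n^2\,d\mu\le b\,e_n^2$. Therefore $\liminf e_n^{1/n}\ge\rho(J_f)$. For admissible $f$, the matching upper bound is \eqref{eq:cheb}.\qed
\end{enumerate}

\subsection*{Proof of Theorem \ref{th:ratio}.}

Almost every $\lambda\in J_f$ satisfies \eqref{eq:layer} and has the following three properties.
\begin{itemize}
\item $P(\lambda,\eps)\to\pi\mu'(\lambda)$ as $\eps\to0$.
\item $\int_Qv$ stays bounded as $\eps\to0$, for every ball $Q\subset\Omega$ with rational centre and radius. Indeed, $\int_Qw=(w,\B^{-1}1_Q)_\B$ is the Cauchy transform of a finite signed measure, and it has finite boundary values almost everywhere.
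\item The open set $\Omega'=\Omega\setminus\{t=0,\ \nabla r=0\}$ is connected. Indeed, by the coarea formula the removed set has zero $(d-1)$-dimensional Hausdorff measure for almost every $\lambda$, and such a relatively closed set does not disconnect a domain.
\end{itemize}
Fix such a $\lambda$ in the interior of $J_f$ and suppose that $\mu'(\lambda)=0$. Then $\delta\to0$ as $\eps\to0$, and we will derive a contradiction. We only consider $\eps$ so small that $\delta\le1$.

Each point of $\Omega'\cap\{t=0\}$ has a neighbourhood $O\Subset\Omega'$ that, after relabelling the coordinates, is mapped by the bi-Lipschitz diffeomorphism $x=(x',x_d)\mapsto(x',t(x))$ onto $Q'\times(-\tau_0,\tau_0)$, where $Q'$ is a ball in $\R^{d-1}$. We call $O$ a cylinder and put $O_\pm=O\cap\{\pm t>0\}$.

\begin{enumerate}
\item \emph{Passage to the limit.} We use truncations as in~\cite{BG89}. Write $[s]_M=\max(-M,\min(s,M))$. For $c\in\R$ and $M\ge1$, the choice $\varphi=[v-c]_M-[-c]_M$ in \eqref{eq:dec} gives
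\begin{equation}\label{eq:trunc}
\int_\Omega|t|\,\big|\nabla[v-c]_M\big|^2\le CM,
\end{equation}
with $C$ independent of $c$ and $M$.

Let $U$ be a half cylinder $O_\pm$, or a ball compactly contained in $\Omega\cap\{t\ne0\}$. On $U$ we have $\operatorname{dist}(x,\partial U)\le C|t(x)|$. The improved Poincar\'e inequality~\cite{Hur94} therefore gives an exponent $q>2$ such that
\[
\|\psi\|_{L^q(U)}^2\le C\int_U|t|\,|\nabla\psi|^2\qquad\text{for all }\psi\in H^1(U)\text{ with median zero}.
\]
(One may take $q=2d/(d-1)$ if $d\ge2$. For $d=1$ the inequality is elementary for any finite $q$.) Let $c$ be a median of $v$ on $U$ and take $\psi=[v-c]_M$. By \eqref{eq:trunc},
\[
|\{x\in U:\ |v-c|\ge M\}|\le CM^{-q/2}.
\]
Hence $v-c$ is bounded in $L^{q_0}(U)$ for a fixed $q_0$ with $1<q_0<\min(2,q/2)$. Since $U$ contains a rational ball, $c$ is bounded too. Thus $v$ is bounded in $L^{q_0}(U)$ as $\eps\to0$.

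In $\{t\ne0\}$, the relation \eqref{eq:real} is a locally uniformly elliptic equation for $v$, and $\eps\nabla\tilde v\to0$ in $L^2$ by \eqref{eq:delta}. The interior energy estimate, in its form with the $L^1$ norm of the solution on the right, bounds $v$ in $H^1_{\rm loc}(\{t\ne0\})$. Along a sequence $\eps\to0$, the functions $v$ therefore converge to some $v_0$, weakly in $H^1_{\rm loc}(\{t\neq0\})$ and almost everywhere. By the $L^{q_0}$ bound, they also converge in $L^1(O)$ for each cylinder $O$. The limit satisfies
\begin{equation}\label{eq:limit}
-\nabla\cdot(g\,t\nabla v_0)=f\quad\text{in }\{t\ne0\},\qquad
\int_{\{t\neq 0\}}|t|\,\big|\nabla[v_0]_1\big|^2<\infty .
\end{equation}

\item \emph{The sign of $v_0$.} Taking $\varphi=\min(v_-,M)$ in \eqref{eq:dec} and using $f\ge0$, we get
\[
\int_\Omega g\,t_+|\nabla\min(v_-,M)|^2\le C\delta(\delta+M)\to0
\]
for each $M$. Thus $(v_0)_-$ is constant on each component of $\{t>0\}$. On such a component, $v_0$ is either a negative constant or a nonnegative supersolution.

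We recall a consequence of the weak Harnack inequality~\cite[Theorem~8.18]{GT01}, valid for divergence form equations with measurable, locally uniformly elliptic coefficients. A nonnegative supersolution on a connected open set either vanishes identically or is bounded away from zero on every compact subset.

It follows that $\sgn v_0\in\{-1,0,1\}$ is constant on each component of $\{t>0\}$. Since $\lambda$ is interior to $J_f$, there is a component on which $f\not\equiv0$. There $v_0$ is not constant, and so $\sgn v_0=1$. By symmetry, $\sgn v_0$ is constant on each component of $\{t<0\}$ and equals $-1$ on at least one of them.

\item \emph{A lower bound up to the level set.} Let $O$ be a cylinder and let $K\subset O$ be compact. We claim that if $\sgn v_0\ne0$ on $O_\pm$, then $|v_0|$ is bounded away from zero on $K\cap O_\pm$. By symmetry and step~2, only the case $v_0>0$ on $O_+$ needs a proof.

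The function $\psi=\min(v_0,1)$ is a supersolution in $O_+$. In the coordinates $(x',t)$ this means that
\[
\int t\,G\nabla\psi\cdot\nabla\varphi\,dx'dt\ge0\qquad\text{for }0\le\varphi\in C_c^\infty(Q'\times(0,\tau_0)),
\]
where the matrix $G$ is bounded and uniformly positive definite. We remove the weight $t$ by the classical device of regarding it as the radius in a plane. Put $\hat\psi(x',\xi)=\psi(x',|\xi|)$ on $\hat O=Q'\times\{\xi\in\R^2:|\xi|<\tau_0\}$. Let $\hat G$ act as $G(x',|\xi|)$ on the span of the $x'$ directions and the radial direction, and as the identity in the angular direction. If $\hat\varphi\ge0$ is a test function on $\hat O$ that vanishes near the axis $\{\xi=0\}$, and $\varphi$ is its angular mean, then
\[
\int_{\hat O}\hat G\nabla\hat\psi\cdot\nabla\hat\varphi=2\pi\int t\,G\nabla\psi\cdot\nabla\varphi\,dx'dt\ge0 .
\]
The function $\hat\psi$ is bounded, and its gradient is square integrable by \eqref{eq:limit}. The axis has codimension two, hence zero $H^1$ capacity. Therefore $\hat\psi\in H^1(\hat O)$, and the last inequality extends to all nonnegative test functions on $\hat O$. Since $\hat G$ is uniformly elliptic, the weak Harnack inequality in $\hat O$ proves the claim.

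\item \emph{There is no jump.} Let $x_0\in\Omega'\cap\{t=0\}$, let $O$ be a cylinder around $x_0$, and let $0\le\zeta\in C_c^\infty(O)$ with $\zeta(x_0)>0$. For $\eps<\tau<\tau_0$ define
\[
\beta(s)=(1-|s|/\tau)_+,\qquad\ell(s)=\int_{\max(|s|,\eps)}^\infty\beta(\sigma)\,\frac{d\sigma}\sigma .
\]
Then $0\le\ell(s)\le(\log(\tau/|s|))_+$. Moreover, $s\ell'(s)=-\beta(s)$ for $|s|>\eps$, and $\ell'(s)=0$ for $|s|<\eps$.

Insert $\varphi=\zeta\ell(t)$ in \eqref{eq:real}. Since $\|\varphi\|_\B^2\le C/\eps$, the term containing $\tilde v$ is $O(\delta)$. Also $\int_{\{|t|<\eps\}}|\nabla r||\nabla v|\le C\delta$, by \eqref{eq:layer} and \eqref{eq:delta}. Consequently,
\begin{equation}\label{eq:X}
\Big|\int_O X\cdot\nabla v-\int_O f\zeta\ell(t)\Big|\le C\delta,\qquad
X=g\,\big(t\ell(t)\nabla\zeta-\zeta\beta(t)\nabla r\big).
\end{equation}
The field $X$ is Lipschitz, has compact support in $O$, and vanishes where $|t|\ge\tau$. On $\{|t|<\tau\}$,
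\[
\nabla\cdot X=\frac{\sgn t}\tau\,g\zeta|\nabla r|^2+R,\qquad|R|\le C\big(1+\log(\tau/|t|)\big),
\]
with $C$ independent of $\eps$ and $\tau$. Integrate by parts in \eqref{eq:X}. By H\"older's inequality and the $L^{q_0}$ bound of step~1, the integrals of $Rv$ and of $f\zeta\ell(t)$ are at most $C\tau^{1-1/q_0}$ in modulus. Letting first $\eps\to0$ and then $\tau\to0$, we obtain
\begin{equation}\label{eq:nojump}
\lim_{\tau\to0}\ \frac1\tau\int_{\{|t|<\tau\}}g\zeta|\nabla r|^2\,v_0\sgn t=0 .
\end{equation}

Suppose that $\sgn v_0$ takes different values on $O_+$ and $O_-$. Then $v_0\sgn t$ does not change sign in $O$. By step~3, it is bounded away from zero on at least one of the sets $O_\pm\cap\operatorname{supp}\zeta$. Both quantities $\tau^{-1}\int_{\{0<\pm t<\tau\}}g\zeta|\nabla r|^2$ have positive limits, so this contradicts \eqref{eq:nojump}.

Hence $\sgn v_0$ extends to a locally constant function on the connected set $\Omega'$. By step~2, it takes both values $1$ and $-1$. This contradiction shows that $\mu'>0$ almost everywhere in $J_f$.

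\item \emph{The ratio of consecutive errors.} Let $f$ be admissible, and let $\pi_j$ be the orthonormal polynomials of the measure $d\mu(s)/s$. Rakhmanov's theorem~\cite{Rak83,MNT85} states that if a measure on $[a,b]$ has an almost everywhere positive density, then $\pi_{j+1}/\pi_j$ has the same limit outside $[a,b]$ as for the Chebyshev polynomials of this interval. In particular, $|\pi_{j+1}(0)/\pi_j(0)|\to1/\rho>1$. The minimum in \eqref{eq:opt} is given by $e_m^{-2}=\sum_{j\le m}\pi_j(0)^2$, and the Stolz--Ces\`aro theorem yields \eqref{eq:ratio}.\qed
\end{enumerate}

\subsection*{Proof of Corollary \ref{cor:any}.}

Formula \eqref{eq:opt} now holds with the spectral measure $\mu_s$ of $\B^{-1}(F+s-\A u_0)$. Let $P_s$ be its Poisson integral, and let $P$ correspond to $f=1$. By \eqref{eq:P} and the triangle inequality,
\[
|s-s'|\,P^{1/2}\le P_s^{1/2}+P_{s'}^{1/2}.
\]
Let $\eps\to0$ and apply Theorem~\ref{th:ratio} to $f=1$. It follows that the sets $\{\lambda\in[a,b]:\mu_s'(\lambda)=0\}$ are pairwise disjoint up to null sets. At most countably many of them have positive measure. For all other $s$, step~5 above applies.\qed

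\section{Galerkin discretization.}
\label{sec:galerkin}

Let $V_n\subset H_0^1(\Omega)$ be finite dimensional subspaces with the approximation property used in~\cite{GNS22}, i.e., the distance from each fixed element of $H_0^1(\Omega)$ to $V_n$ tends to zero. Since $L^2(\Omega)$ is compactly embedded in $H^{-1}(\Omega)$, this implies
\[
\omega_n:=\sup_{\|\phi\|_{L^2}\le1}\ \inf_{\psi\in V_n}\|\B^{-1}\phi-\psi\|_\B\longrightarrow0 .
\]
Let $\mathbf A_n$ and $\mathbf B_n$ be the stiffness matrices of \eqref{eq:AB} on $V_n$, and let $\mathbf f_n$ be the load vector, all integrated exactly. We denote by $e_{m,n}$ the $\mathbf A_n$-norm of the algebraic error after $m$ steps of PCG for $\mathbf A_n\mathbf u=\mathbf f_n$, with the preconditioner $\mathbf B_n$ and zero initial approximation.

For fixed $n$ the method terminates. The question is therefore how fast $m$ may grow with $n$ before the rate $\rho$ is lost.

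We speak of the \emph{finite element setting} if $\Omega$ is a convex polygon or polyhedron ($d=2,3$), the functions $k$ and $g$ are Lipschitz, and $V_n$ consists of conforming Lagrange elements of a fixed degree on shape regular meshes of simplices or boxes with maximal diameter $h_n\to0$.

\begin{theorem}[The exact rate for the preconditioned matrices]
\label{th:discrete}
Let $f$ be admissible and let $m_n\to\infty$. Assume one of the following.
\begin{enumerate}
\item[(a)] $r\in W^{1,\infty}(\Omega)$, and $m_n\le\omega_n^{-\alpha/2}$ for some $\alpha\in(0,1)$.
\item[(b)] The finite element setting holds, and $m_n\le h_n^{-\alpha}$ for some $\alpha\in(0,1)$.
\item[(c)] The finite element setting holds, $g\in C^1(\Omega)$, $r\in C^2(\Omega)$, and $m_nh_n\to0$.
\end{enumerate}
Then
\begin{equation}\label{eq:discrete}
\lim_{n\to\infty}e_{m_n,n}^{1/m_n}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
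\end{equation}
Moreover, the normalized counting measures of the Ritz values at step $m_n$ converge weakly to the arcsine distribution $\pi^{-1}((s-a)(b-s))^{-1/2}\,ds$ on $[a,b]$.
\end{theorem}

\begin{corollary}[Number of iterations]
\label{cor:count}
Let $f$ be admissible, and let $\tau_n\to0$ be positive tolerances such that $m_n=\lceil\log\tau_n/\log\rho\rceil$ satisfies (a), (b) or (c). Then the smallest $m$ with $e_{m,n}\le\tau_ne_{0,n}$ equals
\[
(1+o(1))\,\frac{\log\tau_n}{\log\rho}.
\]
In the finite element setting, this applies to $\tau_n=h_n^s$ for every $s>0$.
\end{corollary}

By~\cite[Theorem~3.2 of the preprint]{GNS22}, the eigenvalues of the finite element matrices $\mathbf B_n^{-1}\mathbf A_n$ follow the nodal values of $r$. In the ranges above, neither the rate nor the limit distribution of the Ritz values depends on how these values are spread over $[a,b]$.

\subsection*{Proof of Theorem \ref{th:discrete}.}

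Let $\Z_n=\B_n^{-1}\A_n:V_n\to V_n$ be the discretized operator, and let $y_n$ be the $\B$-orthogonal projection of $y$ onto $V_n$. The spectral measure $\mu_n$ of $y_n$ lives on $[a,b]$ and has mass at most $\|y\|_\B^2$. Formula \eqref{eq:opt} with $\mu_n$ gives $e_{m,n}$. The Poisson integral of $\mu_n$ is $P_n(\lambda,\eps)=\eps\|w_n\|_\B^2$, where $w_n=(\Z_n-z)^{-1}y_n$ is the Galerkin solution of \eqref{eq:w} in the complexification of $V_n$.

Put $\eta_n=\sqrt{\omega_n}$ in case (a), and $\eta_n=h_n$ in cases (b) and (c). We first show that there is a constant $C_0$ with
\begin{equation}\label{eq:compare}
P_n(\lambda,\eps)\ge\tfrac14P(\lambda,\eps)\qquad\text{for all }\lambda\in[a,b]\text{ and }C_0\eta_n\le\eps\le1 .
\end{equation}
It suffices to prove $\|w-w_n\|_\B\le\frac12\|w\|_\B$. Constants in this proof are independent of $\lambda$, $\eps$ and $n$. Note that $\|w\|_\B\ge\|y\|_\B/(b-a+1)$, and so $\|f\|_{L^2}\le C\|w\|_\B$.

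\begin{enumerate}
\item For any complex valued $\psi\in V_n$, Galerkin orthogonality gives
\begin{align*}
\eps\|w_n-\psi\|_\B^2&\le\Big|\int_\Omega g\,(r-z)|\nabla(w_n-\psi)|^2\Big|\\
&=\Big|\int_\Omega g\,(r-z)\nabla(w-\psi)\cdot\nabla\overline{(w_n-\psi)}\Big| .
\end{align*}
Since $|r-z|\ge\eps$, it follows that
\begin{equation}\label{eq:cea}
\|w-w_n\|_\B\le\frac C\eps\,\inf_{\psi\in V_n}\big\|(r-z)\nabla(w-\psi)\big\|_{L^2}.
\end{equation}

\item In case (a), replace $\varphi$ in \eqref{eq:w} by $\varphi/(r-z)$. This gives $\B w=(f+g\nabla r\cdot\nabla w)/(r-z)$, so that $\|\B w\|_{L^2}\le C\|w\|_\B/\eps$. By \eqref{eq:cea}, $\|w-w_n\|_\B\le C\omega_n\eps^{-2}\|w\|_\B$, which proves \eqref{eq:compare}.

\item In the finite element setting we exploit the weight in \eqref{eq:cea}. The field $X=(r-z)\nabla w$ has zero tangential trace, and
\[
\nabla\cdot X=-(f+\nabla g\cdot X)/g,\qquad\operatorname{curl}X=\nabla r\times\nabla w .
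\]
On a convex domain, a square integrable field with zero tangential trace and with square integrable divergence and curl belongs to $H^1$, and its $H^1$ norm is bounded by a multiple of the sum of these three $L^2$ norms~\cite[Chapter~I, \S3]{GR86}. Hence $\|X\|_{H^1}\le C\|w\|_\B$. Consequently $w\in H^2(\Omega)$ and
\[
\|(r-z)D^2w\|_{L^2}\le C\|w\|_\B .
\]
Let $\psi$ be the nodal interpolant of $w$. On each element $K$ we have $\|\nabla(w-\psi)\|_{L^2(K)}\le Ch_n\|D^2w\|_{L^2(K)}$. If $h_n\le\eps$, then also $\max_K|r-z|\le C\min_K|r-z|$. Summing over the elements and using \eqref{eq:cea}, we get $\|w-w_n\|_\B\le Ch_n\eps^{-1}\|w\|_\B$. This proves \eqref{eq:compare}.

\item In cases (a) and (b), choose $\theta\in(1,1/\alpha)$ and put $\eps_n=m_n^{-\theta}$. In case (c), put $\eps_n=\max(\sqrt{h_n/m_n},\,m_n^{-2})$. In all cases let $\gamma_n=\sqrt{m_n\eps_n}$. Then $\eta_n/\eps_n\to0$ and $\gamma_n\to0$, and the last two conditions in \eqref{eq:cond} hold.

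For almost every $\lambda\in[a,b]$ we have $P(\lambda,\eps_n)\ge4\gamma_n$ for all large $n$. In cases (a) and (b) this follows from \eqref{eq:Plower}, because $\gamma_n$ is a positive power of $\eps_n$. In case (c) it follows from $\mu'(\lambda)>0$. By \eqref{eq:compare}, the first condition in \eqref{eq:cond} holds with $J=[a,b]$.

Let $p_n$ be an optimal polynomial at step $m_n$. Lemma~\ref{lem:poly}, the bound \eqref{eq:cheb} for the discrete problem, and $e_{0,n}\le e_0$ give
\begin{equation}\label{eq:chain}
\rho^{m_n}\le\max_{[a,b]}|p_n|\le\exp(o(m_n))\,e_{m_n,n}\le\exp(o(m_n))\,\rho^{m_n}.
\end{equation}
This proves \eqref{eq:discrete}.

\item The distribution of the Ritz values follows by a standard argument from potential theory. Let $\nu$ be a weak limit point of the normalized counting measures of the zeros of $p_n$. Let $\mathcal G$ be the Green function of $\mathbb C\setminus[a,b]$ with pole at infinity, so that $\mathcal G(0)=-\log\rho$. By \eqref{eq:chain} and the Bernstein--Walsh inequality $|p_n(z)|\le\exp(m_n\mathcal G(z))\max_{[a,b]}|p_n|$, the harmonic function
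\[
\int\log|1-z/s|\,d\nu(s)-\mathcal G(z)-\log\rho,\qquad z\in\mathbb C\setminus[a,b],
\]
is nonpositive. It vanishes at $z=0$, and hence identically. The logarithmic potentials of $\nu$ and of the arcsine distribution thus differ by a constant almost everywhere in $\mathbb C$, so the two measures coincide.\qed
\end{enumerate}

\subsection*{Proof of Corollary \ref{cor:count}.}

The upper bound follows from \eqref{eq:cheb}. For fixed $\sigma\in(0,1)$, Theorem~\ref{th:discrete} shows that the error at step $\lfloor\sigma m_n\rfloor$ is $\tau_n^{\sigma+o(1)}$, which exceeds $\tau_ne_{0,n}$ for large $n$. Since $e_{m,n}$ is nonincreasing in $m$, the lower bound follows by letting $\sigma\to1$.\qed

\section{Examples.}
\label{sec:examples}

The following examples show what can happen when an assumption is dropped. In all of them $g=1$.

\begin{example}[Continuity is not sufficient]
\label{ex:cont}
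Let $\Omega$ be the unit disc and $f=1$, so that $y=(1-|x|^2)/4$. If $k$ is radial, then $\nabla\Z v=k\nabla v$ for all radial $v\in H_0^1(\Omega)$. Hence $\mu$ is the image of $|\nabla y|^2dx$ under $k$.

Let $\lambda_1,\lambda_2,\dots$ enumerate the rational numbers in $(1,2)$, and consider the probability measure with mass $2^{-(j-1)^2}-2^{-j^2}$ at $\lambda_j$. Its support is $[1,2]$, so its quantile function $k_0$ maps $[0,1]$ continuously onto $[1,2]$. Put $k(x)=k_0(|x|)$. By~\cite{GNS22}, the spectrum of $\Z$ is $[1,2]$. However, $\mu$ has mass at most $C2^{-m^2}$ outside $\{\lambda_1,\dots,\lambda_m\}$. The polynomial $\prod_{j\le m}(1-s/\lambda_j)$ is bounded by one on $[1,2]$, and \eqref{eq:opt} gives $e_m^2\le C2^{-m^2}$. The convergence is superlinear.
\end{example}

\begin{example}[The support of the source matters]
On the unit disc, let $k=1+|x|^2$, and let $f$ be the indicator function of $\{|x|>1/2\}$. Then $y$ is radial and $\nabla y=0$ for $|x|<1/2$. Thus $\mu$ lives on $J_f=[5/4,2]$. By \eqref{eq:opt} and Theorem~\ref{th:root}, the rate is exactly $\rho(J_f)$, which is smaller than $\rho$.
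\end{example}

\begin{example}[The sign of the source matters]
Let $\Omega=(1,2)$ and $k(x)=x$. Given any closed interval $I\subset\Omega$ of positive length, we construct a smooth $f$ that is positive outside $I$ and whose spectral measure lives on $I$. The rate is then at most $\rho(I)$, which can be arbitrarily small.

Take a smooth nonzero $\psi\ge0$ supported in $I$, and put
\[
c(z)=\int_I\frac{\psi(s)\,ds}{z-s},\qquad H(z)=c(z)\int_1^2\frac{dx}{x-z},\qquad Y(x)=\frac1\pi\operatorname{Im}H(x+i0).
\]
The function $Y$ is smooth on $[1,2]$ and equals $c$ outside $I$. Hence $f=-Y'$ is positive outside $I$. Cauchy's formula gives $H(z)=\int_1^2Y(x)(x-z)^{-1}dx$, which means that $(Y(x)-c(z))/(x-z)$ has mean zero over $\Omega$. This quotient is therefore the derivative of the solution $w$ of \eqref{eq:w}. Since $Y=c$ outside $I$, it stays bounded as $z$ approaches $[1,2]\setminus I$, locally uniformly. By \eqref{eq:P}, $P(\lambda,\eps)=O(\eps)$ there, and so $\mu$ lives on $I$.
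\end{example}

\begin{example}[Tensor coefficients]
On the unit disc, replace $k$ by a constant positive diagonal tensor $K$ with distinct entries. The spectrum of $\Z$ is the interval between these entries~\cite{GNS20,NS24,BNS26}. For $f=1$ we have $\Z y=\frac12(\operatorname{tr}K)\,y$, and PCG terminates after one step.
\end{example}

\begin{example}[The range $m=o(1/h)$ is optimal]
\label{ex:window}
Let $\Omega=(0,1)^2$, $k=1+x_1$ and $f=\sin\pi x_2$, and use bilinear elements on the uniform square mesh of width $h$. The vector $\mathbf s=(\sin\pi jh)_j$ is an eigenvector of the one-dimensional mass and stiffness matrices. Hence the subspace $\R^{1/h-1}\otimes\mathbf s$ is invariant under $\mathbf A_n$ and $\mathbf B_n$. It also contains $\mathbf f_n$. PCG thus terminates in fewer than $1/h$ steps, although the data satisfy the assumptions of Theorem~\ref{th:discrete}(c). The condition $m_nh_n\to0$ cannot be relaxed to $m_nh_n\le1$.
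\end{example}

\section{Conclusions and further work.}
\label{sec:conclusions}

The papers~\cite{NTH09,GMNS19,GNS20,GNS22} describe the spectrum of $\B^{-1}\A$ and of its discretizations. We have shown that, for a scalar ratio $k/g\in H^1(\Omega)$, a positive source in $L^2(\Omega)$ excites all of this spectrum strongly enough to make the rate in the condition number bound exact. For smooth coefficients and finite elements on convex polygons or polyhedra, the same rate governs the matrix iteration for $o(1/h)$ steps. Under these assumptions and in this range, the adaptivity of PCG can improve on \eqref{eq:cheb} only by a factor $\exp(o(m))$. That factor may still be decisive at a fixed tolerance, and our results are consistent with the fast convergence reported in~\cite{GMNS19,CLS24} for a discontinuous coefficient.

Several questions remain. Does \eqref{eq:main} hold for all H\"older continuous ratios? For which data is $e_m/\rho^m$ bounded away from zero? Finally, Example~\ref{ex:window} relies on separation of variables. On meshes without such a structure, does the rate $\rho$ persist for $o(h^{-d})$ steps?

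\appendix
\section{Proof of Lemma \ref{lem:poly}.}

Let $T_m$ be the Chebyshev polynomial of degree $m$, and let $p$ be a real polynomial of degree at most $m$. We use two classical inequalities on $J=[\alpha,\beta]$; see~\cite[Section~5.1]{BE95}. First, if $p(0)=1$, then
\[
\max_J|p|\ge T_m\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big)^{-1}\ge\rho(J)^m .
\]
This is the left inequality in \eqref{eq:poly}. Second, the Remez inequality states that if $|p|\le\theta$ on a subset of $J$ of measure at least $|J|-\sigma>0$, then
\begin{equation}\label{eq:remez}
\max_J|p|\le\theta\,T_m\Big(\frac{|J|+\sigma}{|J|-\sigma}\Big).
\end{equation}

We omit the index $n$ and let $M>0$ bound the total masses. Choose any
\[
\theta>\Big(\frac2{\gamma\eps}\int p^2\,d\mu\Big)^{1/2},\qquad\text{and put}\qquad S=\{s\in\R:\ |p(s)|\le\theta\}.
\]
Then $\mu(\R\setminus S)\le\gamma\eps/2$. The kernel in \eqref{eq:P} is at most $1/\eps$, so the complement of $S$ contributes at most $\gamma/2$ to $P(\lambda,\eps)$. Wherever $P\ge\gamma$, the Poisson integral $P_S$ of the restriction of $\mu$ to $S$ therefore satisfies $P_S\ge\gamma/2$.

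Let $l>0$. The set $S$ consists of at most $m$ intervals, so the points outside $S$ at distance at most $l$ from $S$ form a set of measure at most $2ml$. Over the points at distance greater than $l$ from $S$, the integral of $P_S(\cdot,\eps)$ is at most $2M\eps/l$. Among them, those with $P_S\ge\gamma/2$ thus form a set of measure at most $4M\eps/(\gamma l)$. Taking $l=\sqrt{M\eps/(m\gamma)}$, we find that $|S\cap J|\ge|J|-\sigma$, where
\[
\sigma=\big|\{\lambda\in J:\ P(\lambda,\eps)<\gamma\}\big|+6\sqrt{Mm\eps/\gamma}.
\]
By \eqref{eq:cond}, $\sigma\to0$. The Chebyshev factor in \eqref{eq:remez} is therefore $\exp(o(m))$, and so is $(\gamma\eps)^{-1/2}$. Letting $\theta$ decrease to its lower bound proves the right inequality in \eqref{eq:poly}.\qed

\end{document}
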